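# The Time–Rate Trade-off of Sampling as Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Many channel simulation algorithms select one point from a Poisson process shared by the encoder and the decoder. Scanning the process takes exponential time, but Flamich (2023) showed that for unimodal problems on the real line it can be generated along a tree and searched in linear time. We determine how far such speed-ups can go. We allow any method of generating the process from shared random bits and any rule for selecting a point, and we charge only for the bits that are read. For $n$ copies of an arbitrary channel, a process with $2^{nR}$ points and a subexponential-time decoder, the optimal encoding time is $2^{n\gamma(R)+o(n)}$, where

$$\gamma(R)=\inf_{U:\ I[Y;U,X]\le R}\ \max\big\{I[X;Y\mid U],\ I[X;U,Y]-R\big\}.$$

The lower bound needs no hardness assumption, and a new exact sampler attains it. For the Gaussian channel with correlation $\rho$ we find $\gamma$ in closed form. The optimal rate costs $(1+\rho^2)^{n/2}$ time, and subexponential time costs an extra $\frac12\log_2(1+\rho)$ bits per dimension. We also characterize the one-shot cost of every finite channel within a factor of two, up to logarithmic terms, and show that the one-dimensional speed-up already fails for Gaussians in the plane.

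## 1 Introduction

A random sample can be far cheaper to communicate than to write down. In *channel simulation*, Alice observes $Y$ and sends Bob a message from which he produces $X\sim P_{X\mid Y}$. With shared randomness, about $I[X;Y]$ bits suffice, even when $X$ is continuous (Harsha et al., 2010; Li and El Gamal, 2018). The standard method is *sampling as search* (Maddison, 2016): the parties share a Poisson process of candidates, and Alice names a suitable one. The optimal codelength is now known up to an additive constant (Hill et al., 2026; Flamich et al., 2026). The remaining obstacle is time, since the right candidate is one among roughly $2^{I[X;Y]}$.

Flamich (2023) showed that Alice need not look at them all. His branch-and-bound greedy Poisson rejection sampler (GPRS) generates the process along a binary tree and follows a single branch. For one-dimensional problems with a unimodal density ratio it takes $O(I[X;Y])$ steps. He asked whether multivariate problems, and Gaussian ones in particular, can also be solved efficiently.

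His algorithm also shows why this is hard to settle, even for Poisson samplers. The known runtime bounds for them count proposals examined in their given order (Goc and Flamich, 2024; Flamich, 2024), and branch-and-bound escapes these bounds by building the process in another order. A general lower bound must cover every way of building the process, including ways that come with a hidden index to its points.

We prove such a bound and show that it is tight. Our results are the following.

- **A lower bound for all search samplers.** From any sampler we extract a random variable $U$ whose information about $X$ and $Y$ is controlled by the sampler's rate and runtime (Theorem 3.1).
- **The exact trade-off.** We construct a matching sampler. This determines the optimal time exponent for every memoryless channel at every rate (Theorem 3.2).
- **A one-shot characterization.** For every finite channel, one information measure determines the least possible sum of redundancy and log-runtime within a factor of two, up to logarithmic terms (Theorem 3.4).
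- **Gaussian channels.** We compute the whole trade-off in high dimension (Theorem 4.1) and prove an exponential lower bound in dimension two (Theorem 4.2). Thus Flamich's question has a negative answer for samplers that select a point from one Poisson process at near-optimal rate.

## 2 Background

Logarithms are to base 2, and $t^+=\max\{t,0\}$. Random variables take values in standard Borel spaces. We abbreviate $I=I[X;Y]$ and assume that it is finite.

### 2.1 Poisson Processes and Channel Simulation

A $(1,P)$-Poisson process consists of arrivals $(T_i,X_i)$, where the times $T_i$ have unit rate and the locations $X_i\sim P$ are independent. We call the time interval $[2^k-1,2^{k+1}-1)$ *epoch* $k$, and write $\Pi_k$ for the multiset of locations that arrive in it. Then $\Pi_k$ is Poisson with mean measure $2^kP$.

An arrival in epoch $K$ has index about $2^K$, so it can be identified with about $K$ bits. We therefore call $\mathbb E[K]$ the *rate* of a sampler. GPRS and the Poisson functional representation have rate at most $I+O(1)$. Some limit on $K$ is needed for the notion of a Poisson sampler to mean anything. Otherwise any code could pose as one by waiting until an arrival lands on its codeword.

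**Rounding:** A finite computation produces finitely many digits. For continuous $X$ we therefore ask Bob only for a discrete function $\bar X$ of $X$, which we call a *rounding*. Our lower bounds depend on the rounding only through the lost information $I[X;Y\mid\bar X]$. In the next definition, the output space $\mathcal X$ is countable.

### 2.2 Search Samplers

The shared randomness is a *tape* $Z=(Z_w)_{w\in\mathbb N}$ of independent fair bits. A *probe* reads the bit at one address $w$. Probes may be adaptive, and all other computation is free.

**Definition 2.1 (Search sampler).** A search sampler has two parts.

1. The *generator* takes a *name* $m\in\mathbb N$, probes the tape, and returns either nothing or a pair $(k,x)$. For each $k$, let $\Pi_k$ be the multiset of the values $x$ returned with epoch $k$, over all names. We require that, for some distribution $P$,
$$\mathbb E\prod_{x\in\Pi_k}f(x)\le\exp\Big(2^k\sum_xP(x)\big(f(x)-1\big)\Big)\qquad\text{for all }k\text{ and all }f\ge1.\tag{1}$$
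2. The *search* takes $Y$ and private randomness $\omega$, probes the tape, and returns a name $M$ on which the generator returns a pair $(K,X)$. Here $Y$, $\omega$ and $Z$ are independent.

Alice runs the search, and Bob runs the generator on $M$. We let $A$ and $B$ be one plus their respective numbers of probes. The sampler is *exact* if $(X,Y)$ has the prescribed law.

A Poisson process satisfies (1) with equality. Since $1+t\le e^t$, condition (1) also holds for $2^k$ independent points whose laws average to $P$. The definition therefore covers rejection and importance sampling, A* coding (Flamich et al., 2022), every variant of GPRS, and space partitioning (He et al., 2024). The names are then time indices, heap indices, or pairs of a thread or bin and an index.

**Runtime:** We measure runtime by $\mathbb E[\log A]$ and $\mathbb E[\log B]$. By Jensen's inequality, lower bounds on these also bound $\mathbb E[A]$ and $\mathbb E[B]$ from below.

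## 3 The Time–Rate Trade-off

Our main tool says that a fast sampler forces the channel to have a particular structure.

**Theorem 3.1 (One-shot lower bound).** Consider a search sampler for which $\mathbb E[K]$, $\mathbb E[\log A]$ and $\mathbb E[\log B]$ are finite. There is a random variable $U$, jointly distributed with its input $Y$ and output $X$, such that

$$I[Y;U,X]\le\mathbb E[K]+\mathbb E[\log B]+\eta,\tag{2}$$

$$I[X;U,Y]\le\mathbb E[K]+\mathbb E[\log A]+\eta,\tag{3}$$

$$I[X;Y\mid U]\le\mathbb E[\log A]+\mathbb E[\log B]+\eta,\tag{4}$$

where $\eta=O\big(\log(2+\mathbb E[K]+\mathbb E[\log A]+\mathbb E[\log B])\big)$ with an absolute constant.

**Constructing $U$ (sketch; the proof is in Appendix A):** Suppose that Alice effectively chooses among $2^J$ names. This may be a tiny part of the process. We run her search on about $2^J/A$ independent inputs, which we call *scouts*. Together they read at most one bit per name in use, which by (1) is too little to predict the selected point.

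We then resample the bits that Bob reads and the scouts missed, and let $W$ be the first such address that Alice probes. The variable $U$ consists essentially of $W$ and the modified tape. Given the tape and the name, $W$ is one of Bob's $B$ probes, which gives (2). It is also one of Alice's $A$ probes on a tape from which $X$ has been erased, which gives (3). Finally, all the scouts missed $W$, so the fact that Alice probes it reveals about $J-\log A$ bits about $Y$. This leads to (4).

### 3.1 Matching the lower bound

To reverse Theorem 3.1, we use $U$ to sort the arrivals into overlapping *cells*. The cells relevant to an input may cover only a small part of its target distribution. We restore exactness by letting the cells depend on a short shared seed.

Formally, take a joint law of a seed $\Sigma$, a cell $V$, and $(X,Y)$, in which $\Sigma$, $V$ and $X$ are finite-valued and $\Sigma$ is independent of $Y$. Take also a proposal $\tilde P(v,x\mid\sigma)$ whose $x$-marginal is $P_X$ for every $\sigma$. Define

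$$\imath=\log\frac{P(v,x\mid y,\sigma)}{\tilde P(v,x\mid\sigma)},\qquad g=\log\frac1{P(v\mid y,\sigma)},\qquad f=\log\frac1{\tilde P(v\mid\sigma)}.\tag{5}$$

**Algorithm 1 (Cell search).**

*Generator.*

1. Draw $\Sigma$ from a reserved part of the tape.
2. Divide $[0,1)$ into intervals of lengths $\tilde P(v,x\mid\Sigma)$, keeping those of each cell $v$ adjacent.
3. For epoch $k$, divide $[0,1)$ into $2^k$ equal *bins*. Each bin uses its own part of the tape to draw a Poisson$(1)$ number of uniform points.
4. Label each point with the pair $(v,x)$ of its interval. Its name consists of its epoch, its bin and its number within the bin, and the generator returns $(k,x)$.

*Search on input $y$.*

1. Read $\Sigma$. Privately draw a pair from $P(v,x\mid y,\Sigma)$ and compute its *class* $(h,\bar g,\bar f)=(\lceil\imath^+\rceil,\lceil g\rceil,\lfloor f\rfloor)$.
2. For $k=0,1,\dots$, generate all bins that meet a cell with $g\le\bar g$ and $f\ge\bar f$. Accept each point of the chosen class independently with probability $2^{\imath-h}$.
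3. Stop at the first epoch with an accepted point, and return the name of a uniformly chosen accepted point.

We analyze this algorithm in Appendix B. With the right cells it is optimal. For $R\ge I$, put

$$\gamma(R)=\inf_{U:\ I[Y;U,X]\le R}\ \max\big\{I[X;Y\mid U],\ I[X;U,Y]-R\big\}.\tag{6}$$

**Theorem 3.2 (Time–rate trade-off).** Let $(X^n,Y^n)$ consist of $n$ independent copies of $(X,Y)$, and let $R\ge I$ and $\epsilon>0$.

1. For every finite-valued rounding $\bar X$ and all large $n$, cell search gives an exact sampler of $\bar X^n$ given $Y^n$ whose rate and expected codelength are at most $n(R+\epsilon)$, with
$$\mathbb E[\log A]\le n(\gamma(R)+\epsilon),\qquad\mathbb E[\log B]=O(\log n).$$
2. There is $\delta>0$ such that the following holds for all large $n$ and every rounding with $I[X;Y\mid\bar X]\le\delta$. Every exact search sampler of $\bar X^n$ given $Y^n$ with $\mathbb E[K]\le n(R+\delta)$ and $\mathbb E[\log B]\le\delta n$ satisfies
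$$\mathbb E[\log A]\ge n(\gamma(R)-\epsilon).$$

The proof is in Appendix C. Part 1 does not rely on free computation: if single-letter probabilities can be evaluated at unit cost, the number of arithmetic operations obeys the same bounds. For finite $\mathcal X$, part 2 also holds for approximate samplers with a sufficiently small constant total variation error.

The two ends of the curve have simple descriptions, also proved in Appendix C. The first involves the information bottleneck (Tishby et al., 1999), and the second is a relative of the common information of Wyner (1975). We write $U-X-Y$ for a Markov chain.

**Corollary 3.3 (Optimal rate and subexponential time).** At the optimal rate,

$$\gamma(I)=I-\sup\big\{I[U;Y]:\ U-X-Y,\ I[U;X]\le I\big\}.$$

If $X$ and $Y$ are finite-valued, then $\gamma(R)=0$ if and only if

$$R\ge R^*:=\min_{X-U-Y}\max\big\{I[U;X],\,I[U;Y]\big\}.$$

**Which one-shot problems are easy?** Define the *overhead* of a sampler as $\mathbb E[K]-I+\mathbb E[\log A]+\mathbb E[\log B]$, and put

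$$\mathsf T[X;Y]=\inf_U\big(I[U;Y\mid X]+I[U;X\mid Y]+I[X;Y\mid U]\big).$$

These three terms are the coordinates of the *tension region* of Prabhakaran and Prabhakaran (2014). Their sum is small when the dependence between $X$ and $Y$ is carried by a variable that both nearly determine.

**Theorem 3.4 (One-shot characterization).** Let $X$ and $Y$ be strings of $b\ge2$ bits with any joint law. The infimum of the overhead over exact search samplers lies between

$$\tfrac12\mathsf T[X;Y]-O(\log b)\qquad\text{and}\qquad\mathsf T[X;Y]+O(\log b).$$

See Appendix D for the proof. In particular, logarithmic redundancy and polynomially many probes can be achieved together precisely when $\mathsf T[X;Y]=O(\log b)$.

## 4 Gaussian Channels

We now evaluate these results for Gaussian targets. The proofs are in Appendix E.

**Theorem 4.1 (Gaussian trade-off).** Let $(X,Y)$ be jointly Gaussian with correlation $\rho\in(0,1)$, so that $I=-\frac12\log(1-\rho^2)$. For $R\ge I$,

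$$\gamma(R)=\frac12\log(1+z^2),\qquad z=\Big(\rho-\sqrt{(2^{2R}-1)(1-\rho^2-2^{-2R})}\Big)^{+}.$$

In particular, $\gamma(I)=\frac12\log(1+\rho^2)$, and $\gamma(R)=0$ if and only if $R\ge R^*=I+\frac12\log(1+\rho)$.

| Information per dimension $I$ | Time exponent $\gamma(I)$ at the optimal rate | Rate $R^*$ for subexponential time |
|---|---|---|
| 0.01 | 0.0099 | 0.090 |
| 0.1 | 0.088 | 0.322 |
| 1 | 0.404 | 1.450 |
| 3 | 0.494 | 3.497 |

A sequential scan has time exponent $I$. When each dimension carries much information, cell search is far faster, since its exponent never exceeds $1/2$. When each dimension carries little, almost nothing can be gained: as $I\to0$, we have $\gamma(I)/I\to1$ and $R^*/I\to\infty$.

High dimension is not the only obstruction.

**Theorem 4.2 (Gaussians in the plane).** Let $X\sim\mathcal N(0,\mathrm{Id}_2)$, $\Phi\sim\mathrm{Unif}[0,\pi)$ and $N\sim\mathcal N(0,1)$ be independent. For $0<\epsilon\le1$, put

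$$Y=(\Phi,\ X_1\cos\Phi+X_2\sin\Phi+\epsilon N),$$

so that $I=\frac12\log(1+\epsilon^{-2})$. Every exact search sampler for a rounding with $I[X;Y\mid\bar X]\le1$ has overhead at least $I/2-O(\log(I+2))$.

Here every target is a bivariate Gaussian with a bounded, log-concave density ratio. Nevertheless, logarithmic redundancy and fast decoding force Alice to make $2^{I/2}/\mathrm{poly}(I)$ probes. So the linear runtime of branch-and-bound GPRS does not extend to the plane, whatever splitting function is used.

## 5 Related Work

**Lower bounds for channel simulation:** Agustsson and Theis (2020) rule out a general-purpose polynomial-time algorithm assuming $\mathrm{RP}\ne\mathrm{NP}$. This does not address specific channels such as the Gaussian. Block and Polyanskiy (2023), Goc and Flamich (2024) and Flamich (2024) bound the number of proposals a sampler draws. Theorem 3.1 also covers samplers that skip proposals.

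**Fast channel simulation:** The closest algorithm to cell search is the space partitioning method of He et al. (2024). They also generate a process in each cell and allow cells to overlap. They analyze the codelength and implement axis-aligned grids, but do not determine the optimal runtime. Other methods replace independent candidates with polar or linear codes (Sriramu et al., 2024; Zhao and Li, 2025). Such codebooks fall outside (1), as does the product codebook obtained by simulating short blocks separately.

**Searching random data:** Trade-offs involving auxiliary variables are known for bucketing schemes (Dubiner, 2010) and two-stage identification (Willems, 2009; Farhadzadeh et al., 2013). Our choice of cells follows their use of random cluster centres. Their converses assume a clustering architecture, whereas ours extracts the clusters from an arbitrary algorithm.

**Local generation of random objects:** Our model is akin to the implementation of huge random objects (Goldreich et al., 2010) and to sampling with decision forests (Viola, 2012; Alekseev et al., 2026). Learning frequently probed addresses by simulation is a standard idea in random oracle arguments, going back to Impagliazzo and Rudich (1989). We combine it with resampling to obtain information inequalities with only logarithmic error. Theorem 4.2 is a continuous relative of the fact that the mutual information between a point and a line through it cannot be extracted (Muchnik, 1998).

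## 6 Discussion and Future Work

We determined the optimal time exponent of sampling as search for every memoryless channel and every rate. For high-dimensional Gaussians, a protocol with subexponential runtime and near-optimal rate must use strongly dependent candidates. No search tree or index over independent ones can suffice.

Three questions remain. First, our exponent is exact when Bob runs in subexponential time. Theorem 3.1 still applies to slower decoders, but we do not know whether they can help Alice. Second, our upper bounds concern $\mathbb E[\log A]$, and we have not determined the exponent of $\mathbb E[A]$. Third, the upper bound of Theorem 3.4 counts only probes, and it would be useful to know when its cells can be computed efficiently.

## A Proof of the One-Shot Lower Bound

In this appendix, $\eta$ denotes any quantity of the size stated in Theorem 3.1. We use the standard bounds

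$$\mathbb H[T]\le\log(\mathbb E[T]+1)+\log e,\qquad\mathbb H[T]\le\mathbb E[\log T]+\log(\mathbb E[\log T]+1)+\log e,\tag{7}$$

which hold for nonnegative and positive integer variables, respectively.

A *transcript* $s$ is a finite set of addresses with a bit for each. We write $Z\supset s$ if the tape agrees with $s$, and $\Pi_k(x)$ for the multiplicity of $x$ in $\Pi_k$. Letting $f\downarrow1$ in (1) gives $\mathbb E[\Pi_k(x)]\le2^kP(x)$. We may therefore discard all $x$ with $P(x)=0$.

**Lemma A.1 (Few bits predict few points).** Let $s$ be a transcript of $t$ bits, and let $\mu_s(x)=\mathbb E[\Pi_k(x)\mid Z\supset s]$. Then

$$\sum_x\mu_s(x)\Big(\log\frac{\mu_s(x)}{e\,2^kP(x)}\Big)^+\le t.$$

*Proof.* Let $f(x)=\mu_s(x)/(2^kP(x))$ where this ratio exceeds $e$, and $f(x)=1$ elsewhere. Then $f\le2^t$, so all sums below are finite. Jensen's inequality, the identity $\mathbb P[Z\supset s]=2^{-t}$ and (1) give

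$$\sum_x\mu_s(x)\ln f(x)\le\ln\mathbb E\Big[\prod_{x\in\Pi_k}f(x)\ \Big|\ Z\supset s\Big]\le t\ln2+\sum_{x:f(x)>1}\mu_s(x).$$

Move the last sum to the left and divide by $\ln2$. ∎

### A.1 Constructing $U$

Add to the tape a new address $w_m$ for each name $m$. Let the generator probe $w_m$ on input $m$, and let the search probe $w_m$ just before it returns $m$. Alice and Bob now make exactly $A$ and $B$ probes, and both probe $w_M$.

**Types:** Put $\nu(m)=\mathbb P[M=m\mid Z,\omega]$, and define

$$J=\lfloor-\log\nu(M)\rfloor,\qquad L=\lceil\log A\rceil,\qquad\Theta=(K,J,L).$$

Let $\pi$ be the law of $\Theta$, and let $p_k=\mathbb P[K=k]$. Since

$$\mathbb E\big[p_K2^{-K}|\Pi_K|\big]\le\sum_kp_k2^{-k}\,\mathbb E|\Pi_k|\le1,$$

Jensen's inequality gives $\mathbb E\log|\Pi_K|\le\mathbb E[K]+\mathbb H[K]$. Given $Z$ and $K$, the name $M$ has at most $|\Pi_K|$ possible values. Hence

$$\mathbb E[J]\le\mathbb H[M\mid Z,\omega]\le\mathbb E[K]+2\mathbb H[K]\le\mathbb E[K]+\eta.\tag{8}$$

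By (7), it follows that $\mathbb H[\Theta]\le\eta$.

**Scouts:** Let $\xi=(Y_1,Y_2,\dots)$ be independent copies of $Y$, independent of everything so far. Let $\mathcal A_\ell(y,z)$ be the set of addresses in the first $2^\ell$ probes of the search on input $y$ and tape $z$. All runs use the same $\omega$, which we suppress. For each type $\theta=(k,j,\ell)$, put

$$N_\theta=\Big\lfloor\frac{\pi(\theta)\,2^{j-\ell}}{j+1}\Big\rfloor,\qquad S_\theta=\bigcup_{i\le N_\theta}\mathcal A_\ell(Y_i,Z).$$

Let $s_\theta$ be the transcript of $Z$ on $S_\theta$. It has at most $\pi(\theta)2^j$ bits. For fixed $(\omega,\xi)$, the scouts together form one decision tree. Therefore, for each possible value $s$, the event $\{s_\theta=s\}$ is exactly $\{Z\supset s\}$, and on it the remaining bits are independent and fair. Write $\mu_\theta$ for the function $\mu_{s_\theta}$ of Lemma A.1 with epoch $k$.

**Resampling:** Let $\mathcal R$ be the set of addresses outside $S_\Theta$ that Bob probes. Obtain $Z'$ from $Z$ by replacing the bits in $\mathcal R$ with those of an independent tape $\tilde Z$. Let $W$ be Alice's first probe in $\mathcal R\cup\{w_M\}$. Define

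$$U=(\Theta,\omega,\xi,Z',W).$$

No bit that Alice reads before $W$ has changed, so

$$W\in\mathcal A_L(Y,Z').\tag{9}$$

No bit read by the scouts has changed either. Thus $S_\Theta$ and $\mu_\Theta$ are functions of $U$, and

$$\Xi=\log\frac{2^L\mu_\Theta(X)}{\pi(\Theta)P(X)}$$

is a function of $(U,X)$.

Finally, define a measure $\mathbb Q$ on pairs $(u,y)$, where $u=(\theta,\omega,\xi,z,w)$. Draw $\theta$, $\omega$, $\xi$, $z$ and $y$ independently from the laws of $\Theta$, $\omega$, $\xi$, $Z$ and $Y$, and give weight $2^{-\ell}$ to each $w\in\mathcal A_\ell(y,z)$. The total mass of $\mathbb Q$ is at most one.

**Lemma A.2 (Change of measure).** The law of $((U,Y),X)$ has density at most $2^\Xi$ with respect to $\mathbb Q\otimes P$.

*Proof.* Fix $\theta=(k,j,\ell)$, and condition on $\omega$, $\xi$, $Y=y$ and $s_\theta=s$. It suffices to show that, for every $F\ge0$,

$$\mathbb E\big[\mathbf 1[\Theta=\theta]\,F(Z',W,X)\big]\le\mathbb E\sum_{w\in\mathcal A_\ell(y,Z)}\sum_x\mu_s(x)F(Z,w,x).\tag{10}$$

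Let $\beta$ range over the pairs of a name and a complete transcript on which the generator, given that name, returns a point $x_\beta$ of epoch $k$. Obtain $Z^\beta$ from $Z$ by copying from $\tilde Z$ the bits whose addresses lie in $\beta$ but not in $s$. Under our conditioning, $Z^\beta$ has the same law as $Z$ and is independent of the event $\{Z\supset\beta\}$.

If $\Theta=\theta$ and Bob's run is $\beta$, then $Z\supset\beta$ and $Z'=Z^\beta$. By (9),

$$\mathbf 1[\Theta=\theta]\,F(Z',W,X)\le\sum_\beta\mathbf 1[Z\supset\beta]\sum_{w\in\mathcal A_\ell(y,Z^\beta)}F(Z^\beta,w,x_\beta).$$

Take expectations, and use the independence together with $\sum_{\beta:x_\beta=x}\mathbb P[Z\supset\beta\mid Z\supset s]=\mu_s(x)$. This gives (10). ∎

### A.2 The Three Inequalities

**Proof of (2):** The variables $(Z,\tilde Z,\omega,\xi)$ are independent of $Y$. Given them, $(U,X)$ is determined by $M$, $\Theta$ and the position of $W$ among Bob's $B$ probes. Since $\mathbb H[M\mid Z,\omega]\le\mathbb E[J]+1$, the bounds (7) give

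$$I[Y;U,X]\le\mathbb E[J]+\mathbb E[\log B]+\eta.\tag{11}$$

Now apply (8).

**Proof of (3):** Put $\psi_\theta(x)=\big(\log\frac{\mu_\theta(x)}{e2^kP(x)}\big)^+$. Given $(Z,\omega,\xi)$, the event $\Theta=\theta$ requires Alice to choose a name of epoch $k$ whose probability is at most $2^{-j}$. By Lemma A.1,

$$\mathbb E\big[\mathbf 1[\Theta=\theta]\,\psi_\theta(X)\big]\le2^{-j}\,\mathbb E\sum_{x\in\Pi_k}\psi_\theta(x)=2^{-j}\,\mathbb E\sum_x\mu_\theta(x)\psi_\theta(x)\le\pi(\theta).$$

Summing over $\theta$ gives $\mathbb E[\psi_\Theta(X)]\le1$. Therefore

$$\mathbb E[\Xi^+]\le\mathbb E[K]+\mathbb E[L]+\mathbb H[\Theta]+\log e+1\le\mathbb E[K]+\mathbb E[\log A]+\eta.\tag{12}$$

Mutual information is at most the divergence from any product measure of mass at most one. So Lemma A.2 gives $I[X;U,Y]\le\mathbb E[\Xi^+]$, which proves (3).

**Proof of (4):** For $u=(\theta,\omega,\xi,z,w)$, let $\lambda(u)=P_Y\{y:w\in\mathcal A_\ell(y,z)\}$. By (9), the conditional law of $Y$ given $U$ is supported on a set of $P_Y$-measure $\lambda(U)$. Hence

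$$I[Y;U]\ge\mathbb E[-\log\lambda(U)].$$

Put $\Lambda=N_\Theta\,\lambda(U)\,\mathbf 1[W\notin S_\Theta]$, which is a function of $U$. Under $\mathbb Q$, the sequence $\xi$ is independent of the other coordinates. Given those coordinates, the scouts all miss $w$ with probability $(1-\lambda)^{N_\theta}\le e^{-N_\theta\lambda}$. Thus $\int e^\Lambda\,d\mathbb Q\le2$.

Lemma A.2 now gives $\mathbb E[e^\Lambda2^{-\Xi}]\le2$. By Jensen's inequality, $\mathbb E[\Lambda]\log e\le1+\mathbb E[\Xi^+]$. Together with (12), this shows that $\mathbb E\log(1+\Lambda)\le\eta$.

If $W\in S_\Theta$, then $W=w_M$ and some scout returned $M$. Given $(Z,\omega,Y)$, this has probability at most $N_\Theta2^{-J}\le1/(J+1)$.

We have $(N_\Theta+1)\lambda\le1+N_\Theta\lambda$ and $N_\Theta+1\le2^{J+1}$. Using the first inequality when $W\notin S_\Theta$ and the second otherwise,

$$-\log\lambda(U)\ge\log(N_\Theta+1)-\log(1+\Lambda)-(J+1)\mathbf 1[W\in S_\Theta].$$

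Taking expectations and inserting the definition of $N_\Theta$ yields

$$I[Y;U]\ge\mathbb E[J]-\mathbb E[\log A]-\eta.$$

Subtracting this from (11) proves (4) and completes the proof of Theorem 3.1. ∎

### A.3 Undoing the Rounding

**Lemma A.3.** Let $\bar X$ be a function of $X$, and let $U$ be jointly distributed with $(\bar X,Y)$. Extend the joint law so that $U-(\bar X,Y)-X$. Replacing $\bar X$ by $X$ then increases each of $I[Y;U,\bar X]$, $I[\bar X;U,Y]$ and $I[\bar X;Y\mid U]$ by at most $I[X;Y\mid\bar X]$.

*Proof.* By the chain rule, each increase is either $I[X;Y\mid U,\bar X]$ or $I[X;U,Y\mid\bar X]$. The first is at most the second, and the second equals $I[X;Y\mid\bar X]$ by the Markov property. ∎

## B Analysis of Cell Search

Expectations of $\imath$, $g$ and $f$ from (5) are taken under the joint law of $(\Sigma,V,X,Y)$.

**Lemma B.1.** Let $b\ge2$. Suppose that the alphabet of $(\Sigma,V,X)$ has at most $2^b$ elements and that $\mathbb E[-\log\tilde P(V,X\mid\Sigma)]\le b$. Then Algorithm 1 is an exact search sampler. Its rate and expected codelength are at most $\mathbb E[\imath]+O(\log b)$, and

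$$\mathbb E[\log A]\le\mathbb E\max\{g,\ g+\imath-f\}+O(\log b),\qquad\mathbb E[\log B]=O(\log b).$$

*Proof.* **Correctness:** Given $\Sigma$, the labels in epoch $k$ form a Poisson process with mean $2^k\tilde P(\cdot\mid\Sigma)$. Their $x$-coordinates are Poisson with mean $2^kP_X$, so (1) holds.

Let $\mathcal C$ be the set of pairs in the chosen class, and let $q=P(\mathcal C\mid y,\Sigma)$. The search generates every point of $\mathcal C$ in each epoch it visits. The accepted points of epoch $k$ are therefore Poisson with mean $2^{k-h}P(\,\cdot\cap\mathcal C\mid y,\Sigma)$, and the returned pair has law $P(\cdot\mid\mathcal C,y,\Sigma)$. Averaging over the class gives $P(\cdot\mid y,\Sigma)$. Since $\Sigma$ is independent of $Y$, averaging over $\Sigma$ shows that the output has law $P_{X\mid Y=y}$.

**Rate:** Given $y$, $\Sigma$ and the class, $K$ has the law of $\lfloor\log(1+T)\rfloor$, where $T$ is exponential with mean $2^h/q$. Since $h\ge0$, we have $(K-h)^+\le\log(1+2^{-h}T)$. By Jensen's inequality,

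$$\mathbb E[(K-h)^+]\le\mathbb E\log(1+1/q)\le1+\mathbb H[h,\bar g,\bar f]=O(\log b).\tag{13}$$

The last step uses (7). Each coordinate of the class has mean $O(b)$, because $\mathbb E[g]\le b$ and both $\imath^+$ and $f$ are at most $-\log\tilde P(V,X\mid\Sigma)$.

Also $\mathbb E[2^{-\imath}]\le1$, which implies $\mathbb E[\imath^+]\le\mathbb E[\imath]+1$. Hence $\mathbb E[K]\le\mathbb E[\imath]+O(\log b)$.

**Probes:** Generate each variable by inversion, reading at least one bit and stopping once its value is determined. After $t$ bits, a Poisson$(1)$ count is undetermined with probability $O(t2^{-t})$. The seed, or the label of a point, is undetermined with probability at most $2^{b-t}$.

Thus the cost of one bin, divided by $b$, has an exponential tail with absolute constants. Let $C_k$ be one plus the cost of the seed plus the largest cost among the $2^k$ bins of epoch $k$. Then $\mathbb E[C_k]=O(b(k+1))$, so $C=\sup_kC_k/(k+1)^3$ has mean $O(b)$.

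Bob generates one bin, so $B\le C(K+1)^3$ and $\mathbb E[\log B]=O(\log b)$. Alice visits at most $2^{\bar g}$ cells, each of length at most $2^{-\bar f}$, so

$$A\le C(K+1)^4\,2^{\bar g}\big(2+2^{K-\bar f}\big).$$

Since $f\ge0$, we have $(K-\bar f)^+\le(K-h)^++(\imath-f)^++2$. Taking logarithms and using (13) gives the bound on $\mathbb E[\log A]$.

**Codelength:** Alice sends the bin in $K$ bits. She uses Elias codes for $K$ and for the point's number within the bin, which is at most $C(K+1)^3$. These add $O(\log b)$ bits on average. ∎

## C Memoryless Channels

### C.1 The Upper Bound

Put $\tau=\gamma(R)+\epsilon/2$, and choose $U$ with

$$I[Y;U,X]\le R,\qquad I[X;U,Y]<R+\tau,\qquad I[X;Y\mid U]<\tau.\tag{14}$$

Rounding $X$ increases none of these quantities, so we may assume that $X$ is finite-valued. We may also assume that $U$ takes values in a finite set $\mathcal U$. Indeed, quantizing $U$ does not increase the first two quantities. The third equals $I[Y;U,X]-I[Y;U]$, and a fine quantization lowers $I[Y;U]$ arbitrarily little.

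**Cells for one block:** Fix a block length $d$, and write $\mathbf U,\mathbf X,\mathbf Y$ for blocks. Set

$$N=\lceil2^{d(I[U;Y]+\tau)}\rceil,\qquad F=\max\{N,\ 2^{dI[U;X]}\}.$$

Let $\Sigma_0=(\mathbf u_1,\dots,\mathbf u_N)$ have independent entries of law $P_U^{\otimes d}$, and let $V_0$ be an independent uniform index. Put $\mathbf U=\mathbf u_{V_0}$, and draw $(\mathbf X,\mathbf Y)$ from $P_{X,Y\mid U}^{\otimes d}(\cdot\mid\mathbf U)$. Then $(\mathbf U,\mathbf X,\mathbf Y)$ has exactly the product law.

The soft covering lemma (Wyner, 1975; Han and Verdú, 1993; Cuff, 2013) states that, for a random codebook of rate greater than $I[U;Y]$, the total variation distance between $P_{\Sigma_0,\mathbf Y}$ and $P_{\Sigma_0}\otimes P_{\mathbf Y}$ tends to zero as $d\to\infty$. By maximal coupling, we can therefore draw from $(\Sigma_0,\mathbf Y)$ a seed $\Sigma$ that is independent of $\mathbf Y$ and equals $\Sigma_0$ with probability $1-o(1)$.

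If $\Sigma=\Sigma_0$, set $V=V_0$. Otherwise set $V=\mathbf U$, regarded as one of $|\mathcal U|^d$ extra *fallback cells*. In both cases $(\Sigma,V)$ determines $\mathbf U$. Given $(\Sigma,V,\mathbf Y)$, the block $\mathbf X$ has law $P(\cdot\mid\mathbf U,\mathbf Y)$.

**The proposal:** Let $r(\mathbf u,\mathbf x)=P(\mathbf x\mid\mathbf u)/P(\mathbf x)$. For $\sigma=(\mathbf u_1,\dots,\mathbf u_N)$, define

$$\tilde P(v,\mathbf x\mid\sigma)=\frac{P(\mathbf x\mid\mathbf u_v)}{2\big(F+\sum_{i\le N}r(\mathbf u_i,\mathbf x)\big)}\qquad\text{for }v\le N,$$

and set $\tilde P(v,\mathbf x\mid\sigma)=P(\mathbf x)/(2|\mathcal U|^d)$ for each fallback cell. The sum over these cells is at most $P(\mathbf x)$. We give the remainder to one more cell, which Alice never uses.

**Expectations for one block:** We have $\mathbb H[V]\le\log N+o(d)$ and $I[V;\mathbf Y\mid\Sigma]=I[V,\Sigma;\mathbf Y]\ge dI[U;Y]$. Hence $\mathbb E[g]=\mathbb H[V\mid\mathbf Y,\Sigma]\le d\tau+o(d)$. Conversely,

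$$\log N-dI[U;Y]\le\mathbb H[V_0\mid\mathbf Y,\Sigma_0]=\mathbb H[V_0\mid\mathbf Y,\Sigma_0,\Sigma]\le\mathbb E[g]+\mathbb H[V_0\mid V],$$

and the last term is $o(d)$. So $\mathbb E[g]=d\tau+o(d)$.

Each cell $v\le N$ has $\tilde P(v\mid\sigma)\le1/F$, so $\mathbb E[f]\ge\log F-o(d)$. Next,

$$g+\imath=\log\frac{P(\mathbf X\mid\mathbf U,\mathbf Y)}{P(\mathbf X\mid\mathbf U)}+\log\frac{P(\mathbf X\mid\mathbf U)}{\tilde P(V,\mathbf X\mid\Sigma)}.$$

The first term has mean $dI[X;Y\mid U]$. On the fallback event, which has probability $o(1)$, the second is at most $O(d)$. Otherwise it equals $1+\log(F+\sum_ir(\mathbf u_i,\mathbf X))$, with the sum over the entries of $\Sigma_0$.

Given $(V_0,\mathbf U,\mathbf X)$, each summand with $i\ne V_0$ has mean one. By Jensen's inequality and the law of large numbers for $\log r(\mathbf U,\mathbf X)$,

$$\mathbb E\log\Big(F+\sum_ir(\mathbf u_i,\mathbf X)\Big)\le\mathbb E\log\big(2F+r(\mathbf U,\mathbf X)\big)\le\log F+o(d).$$

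Thus $\mathbb E[g+\imath]\le dI[X;Y\mid U]+\log F+o(d)$. Combining these estimates with (14),

$$\mathbb E[g+\imath-f]\le d\tau+o(d),$$

$$\mathbb E[\imath]\le d\max\big\{I[Y;U,X],\ I[X;U,Y]-\tau\big\}+o(d)\le dR+o(d).$$

**Many blocks:** Fix $d$ so that each $o(d)$ term is below $\epsilon d/4$. Take $\lfloor n/d\rfloor$ independent blocks with the product proposal, and use a trivial seed and cell for the leftover coordinates. The quantities in (5) add over blocks and are integrable. The law of large numbers in $L^1$ gives

$$\mathbb E\max\{g,\ g+\imath-f\}\le n(\tau+\epsilon/4)+o(n).$$

Lemma B.1 with $b=O(n)$ now proves part 1 of Theorem 3.2. ∎

**Arithmetic cost:** Order the intervals lexicographically, first by cell and then by output. As in arithmetic coding, computing an endpoint or locating a number takes $O(n)$ operations. The cells with $g\le\bar g$ can be listed by depth-first search over the blocks, because at most $2^{\bar g}$ prefixes of each length have probability at least $2^{-\bar g}$. So the operation counts exceed the probe bounds of Appendix B by at most a polynomial factor.

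### C.2 The Lower Bound

**Lemma C.1.** The function $\gamma$ is continuous on $[I,\infty)$.

*Proof.* Clearly $\gamma$ is nonincreasing and lies between $0$ and $I$. If an independent coin chooses between two variables $U$ and is included in the result, the three informations in (6) are averaged. So $\gamma$ is convex, and only right-continuity at $I$ needs proof.

Suppose that $I[Y;U,X]\le I+\delta$, that is, $I[U;Y\mid X]\le\delta$. Let $\tilde U$ have the same joint law with $X$ as $U$ does, and satisfy $\tilde U-X-Y$. Then $\tilde U$ is feasible at rate $I$, and

$$D_{\mathrm{KL}}[P_{U,X,Y}\,\|\,P_{\tilde U,X,Y}]=I[U;Y\mid X]\le\delta.$$

Given $\epsilon>0$, fix a finite-valued function $\bar Y$ of $Y$ with $I[X;Y\mid\bar Y]\le\epsilon$. Then

$$I[U;Y]\le I[U;\bar Y]+I[U,X;Y\mid\bar Y]\le I[U;\bar Y]+\epsilon+\delta.$$

By Pinsker's inequality and the uniform continuity of entropy on a finite alphabet, $I[U;\bar Y]\le I[\tilde U;\bar Y]+\epsilon$ once $\delta$ is small, uniformly in $U$. For such $\delta\le\epsilon$, we get $I[\tilde U;Y]\ge I[U;Y]-3\epsilon$. It follows that

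$$I[X;Y\mid\tilde U]=I-I[\tilde U;Y]\le I[X;Y\mid U]+3\epsilon.$$

Adding $I[X;\tilde U]=I[X;U]$ gives $I[X;\tilde U,Y]\le I[X;U,Y]+3\epsilon$. Hence $\gamma(I)\le\gamma(I+\delta)+4\epsilon$. ∎

Consider a sampler as in part 2 of Theorem 3.2, and write $\mathbb E[\log A]=n\tau$. We may assume that $\tau\le I$, so $\eta=O(\log n)$. For large $n$, Theorem 3.1 and Lemma A.3 give $U$ with

$$I[Y^n;U,X^n]\le n(R+4\delta),\quad I[X^n;U,Y^n]\le n(R+\tau+4\delta),\quad I[X^n;Y^n\mid U]\le n(\tau+4\delta).$$

Put $U_i=(U,X^{i-1},Y^{i-1})$. By the chain rule and the independence of the pairs,

$$I[Y^n;U,X^n]=\sum_iI[Y_i;U,X^n,Y^{i-1}]\ge\sum_iI[Y_i;U_i,X_i].$$

The same holds with $X$ and $Y$ exchanged. Similarly,

$$I[X^n;Y^n\mid U]=\sum_iI[X_i;Y^n\mid U,X^{i-1}]\ge\sum_iI[X_i;Y_i\mid U_i].$$

Let $T$ be an independent uniform index in $\{1,\dots,n\}$. Using $(T,U_T)$ as the auxiliary variable for the pair $(X_T,Y_T)$ shows that $\gamma(R+4\delta)\le\tau+4\delta$. By Lemma C.1, $\tau\ge\gamma(R)-\epsilon$ for small $\delta$. ∎

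**Approximate samplers:** Suppose that $\mathcal X$ is finite and that the output $\hat X^n$ has total variation error at most $\delta$, jointly with $Y^n$. Couple it to an exact $X^n$. By Fano's inequality, replacing $\hat X^n$ with $X^n$ increases each of the three informations by at most $\mathbb H[X^n\mid\hat X^n]\le1+\delta n\log|\mathcal X|$. The same argument then applies.

### C.3 Proof of Corollary 3.3

At $R=I$, the constraint in (6) says that $U-X-Y$, and the objective becomes $\max\{I,I[U;X]\}-I[U;Y]$. If $I<I[U;X]<\infty$, keep $U$ with probability $I/I[U;X]$ and erase it otherwise. This lowers $I[U;X]$ to $I$ and multiplies the objective by that probability. We may therefore restrict to $I[U;X]\le I$, which gives the first formula.

For finite alphabets, the infimum in (6) is attained, by Carathéodory's theorem and compactness. So $\gamma(R)=0$ exactly when some $U$ has $I[X;Y\mid U]=0$, $I[Y;U,X]\le R$ and $I[X;U,Y]\le R$. Under the first condition, the other two informations equal $I[U;Y]$ and $I[U;X]$. ∎

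## D Proof of the One-Shot Characterization

Write $\mathsf T=\mathsf T[X;Y]$. A constant $U$ shows that $\mathsf T\le I\le b$.

**Lower bound:** Adding (2), (3) and (4) and subtracting $2I$ gives

$$\mathsf T\le2\cdot\text{overhead}+3\eta.\tag{15}$$

If the overhead exceeds $b$, there is nothing to prove. Otherwise $\eta=O(\log b)$.

**Upper bound:** Choose a finite-valued $U$ whose three terms sum to at most $\mathsf T+1$, quantizing as in Appendix C.1. Then $I[U;X,Y]\le I+\mathsf T+1=O(b)$.

The strong functional representation lemma (Li and El Gamal, 2018, Theorem 1) writes $U=v(X,Y,S)$, with $S$ independent of $(X,Y)$ and

$$\mathbb H[U\mid S]\le I[U;X,Y]+\kappa,\qquad\kappa=\log(I[U;X,Y]+1)+4.$$

By independence, $I[U;X\mid S]\ge I[U;X]$ and $I[U;Y\mid S]\ge I[U;Y]$. Hence

$$\mathbb H[U\mid X,S]\le I[U;Y\mid X]+\kappa,\qquad\mathbb H[U\mid Y,S]\le I[U;X\mid Y]+\kappa,$$

$$I[X;Y\mid U,S]=I+\mathbb H[U\mid S]-I[U;X\mid S]-I[U;Y\mid S]\le I[X;Y\mid U]+\kappa.$$

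For some fixed $s$, the variable $V=v(X,Y,s)$ therefore satisfies

$$\mathbb H[V\mid X]+\mathbb H[V\mid Y]+I[X;Y\mid V]\le\mathsf T+O(\log b).$$

It takes at most $2^{2b}$ values. Apply Lemma B.1 with a trivial seed and $\tilde P=P_{V,X}$. Then $\mathbb E[\imath]=I+\mathbb H[V\mid X]$ and $\mathbb E[g]=\mathbb H[V\mid Y]$. Moreover, $g+\imath-f=\log\frac{P(X\mid V,Y)}{P(X\mid V)}$, whose positive part has mean at most $I[X;Y\mid V]+1$. The overhead is thus at most $\mathsf T+O(\log b)$. ∎

## E Gaussian Computations

### E.1 Proof of Theorem 4.1

We may assume that $X$ and $Y$ are standard normal. As $R$ increases from $I$ to $R^*$, the quantity $z$ decreases strictly from $\rho$ to $0$. Since $\gamma$ is continuous, nonnegative and nonincreasing, it suffices to treat $I<R<R^*$.

Put $s=2^{-2R}$ and $\tau=\frac12\log(1+z^2)$. Then $0<z^2<\rho^2<1-s$, and the definition of $z$ rearranges to

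$$(\rho-sz)^2=(1-s)\big(1-s(1+z^2)\big).\tag{16}$$

**A Gaussian choice of $U$:** Let $\alpha=\sqrt{1-s}$, $\beta=\sqrt{1-s(1+z^2)}$ and $r=z/\sqrt{1+z^2}$. Set

$$X=\alpha U^*+\sqrt{1-\alpha^2}\,N_1,\qquad Y=\beta U^*+\sqrt{1-\beta^2}\,N_2,$$

where $U^*$ is standard normal and $(N_1,N_2)$ is an independent standard Gaussian pair with correlation $r$. By (16), the correlation of $X$ and $Y$ is $\alpha\beta+sz=\rho$. Direct calculation gives

$$I[X;Y\mid U^*]=\tau,\qquad I[Y;U^*,X]=R,\qquad I[X;U^*,Y]=R+\tau.$$

Hence $\gamma(R)\le\tau$.

**Optimality:** We use Gaussian hypercontractivity (Nelson, 1973) in its entropic form (Carlen and Cordero-Erausquin, 2009). Let $G$ be a bivariate Gaussian with correlation $r$, and let $\theta_1,\theta_2\in(0,1)$ satisfy $(1-\theta_1)(1-\theta_2)\ge r^2\theta_1\theta_2$. Then every law $Q$ on $\mathbb R^2$ satisfies

$$D_{\mathrm{KL}}[Q\|G]\ge\theta_1D_{\mathrm{KL}}[Q_X\|G_X]+\theta_2D_{\mathrm{KL}}[Q_Y\|G_Y].\tag{17}$$

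Put $p=\alpha/\sqrt{1-\alpha^2}$ and $q=\beta/\sqrt{1-\beta^2}$. Then $rp<q<p$, where the first inequality is equivalent to $z^2<1-s$. Choose

$$\theta_1=\frac{p-rq}{p(1-r^2)},\qquad\theta_2=\frac{q-rp}{q(1-r^2)}.$$

Both are positive, with $1-\theta_1=r\theta_2q/p$ and $1-\theta_2=r\theta_1p/q$. So the condition for (17) holds with equality, and $\theta_1+\theta_2\ge1$.

Let $G$ be the law of $(X,Y)$ given $U^*=0$. The law given $U^*=u$ is a translate of $G$ by $u(p,q)$ in standardized coordinates. For this law, both sides of (17) equal $\frac12u^2(\theta_1p^2+\theta_2q^2)\log e$.

For any $U$ with $I[U;X,Y]<\infty$, apply (17) to $Q=P_{X,Y\mid U}$ and average over $U$. The result is a lower bound, independent of $U$, on

$$I+I[U;X,Y]-\theta_1I[U;X]-\theta_2I[U;Y],$$

and $U^*$ attains it. This expression equals

$$(1-\theta_2)I[Y;U,X]+(1-\theta_1)I[X;U,Y]+(\theta_1+\theta_2-1)I[X;Y\mid U].$$

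At $U^*$, its value is $(2-\theta_1-\theta_2)R+\theta_2\tau$. At any $U$ that is feasible in (6) with finite objective $\tau'$, its value is at most $(2-\theta_1-\theta_2)R+\theta_2\tau'$. Since $\theta_2>0$, we get $\tau'\ge\tau$. ∎

### E.2 Proof of Theorem 4.2

We may assume that the overhead is at most $I$, so that $\eta=O(\log(I+2))$. By (15) and Lemma A.3, it suffices to show that $\mathsf T[X;Y]\ge I-O(\log(I+2))$.

Fix $U$, and write $a_1=I[U;Y\mid X]$, $a_2=I[U;X\mid Y]$ and $a_3=I[X;Y\mid U]$. We may assume that $a_1\le I$. Let $Y'$ be a conditionally independent copy of $Y$ given $(U,X)$, with angle $\Phi'$ and noise $N'$. Conditional independence gives

$$I[X;Y,Y']\le I[X;U]+2a_3=I+a_2+a_3.\tag{18}$$

Since $\Phi$ is independent of $X$, it also gives $I[\Phi;\Phi']\le I[\Phi;U\mid X]\le a_1$.

Put $D=|\sin(\Phi-\Phi')|$. For independent uniform angles and $0<\lambda<1$, we would have $\mathbb E[D^{-\lambda}]\le1/(1-\lambda)$. The Donsker–Varadhan inequality with $1-\lambda=1/(a_1+2)$ therefore yields

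$$\mathbb E[-\log D]\le\frac{a_1+\log(a_1+2)}{\lambda}\le a_1+1+2\log(a_1+2).$$

Given $(Y,Y')$, the map $X\mapsto(N,N')$ is affine, with Jacobian of absolute value $D/\epsilon^2$. Each of $N$ and $N'$ is standard normal. Hence the conditional differential entropy of $X$ given $(Y,Y')$ is at most $\log(2\pi e)+\mathbb E\log(\epsilon^2/D)$. The differential entropy of $X$ is $\log(2\pi e)$, and $\log(1/\epsilon)\ge I-\frac12$, so

$$I[X;Y,Y']\ge2I-a_1-2-2\log(a_1+2).$$

Comparing this with (18) gives $a_1+a_2+a_3\ge I-2-2\log(I+2)$. ∎
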